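\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\List}{\text{MT}_{\text{LIST}}}
\newcommand{\Bag}{\text{MT}_{\text{BAG}}}
\newcommand{\Pool}{\text{MT}_{\text{POOL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lev}{\operatorname{lev}}

\title{Making Learners Monotone in Every Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone learning curve says only that the latest training example did no harm. We obtain this guarantee for all examples. For any learner and any bounded loss we give a polynomial-time wrapper such that, with probability $1-\delta$ and at all sample sizes $n$ at once, no deletion of up to $\sqrt n$ examples lowers the true error. The wrapper remembers no earlier model, ignores the order of the data, and preserves consistency. For every VC class a second wrapper also guarantees that no insertion of up to $\sqrt n$ examples, however they are chosen and labeled, raises the true error. Its excess error is $\widetilde O(1/(\delta\sqrt n))$, and we prove that this dependence on $n$ and $\delta$ is optimal up to logarithmic factors.
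\end{abstract}

\section{Introduction}

One would like a model trained on a data set to be at least as good as the model trained on a part of it. Standard learners offer no such promise. Their error can rise with the sample size \citep{Duin1995,Belkin2019,Loog2019}, removing a few examples can improve them \citep{Ghorbani2019}, and adding a few well chosen examples can damage them \citep{Biggio2012}.

The first of these effects can be repaired. \citet{Viering2019} keep the best model so far and replace it only when a hypothesis test at level $\alpha$ favors a new one. Their main theorem states that an individual learning curve of $n$ rounds is then monotone with probability at least $(1-\alpha)^n$. They obtain consistency under an extra assumption on the frequency of updates. \citet{Mhammedi2021} proves monotonicity with high probability over an infinite horizon, for bounded losses and with fast rates. For the expected curve in classification, \citet{Pestov2022} constructs a monotone universally consistent rule, and \citet{Bousquet2022} make any learner monotone.

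These results compare a sample with its own prefixes. For individual curves this is a real restriction, since the last example is special only because the wrapper knows that it came last. If we delete a few earlier examples that spoke against a good candidate, a test may now accept that candidate, and the smaller data set gives the better model. Can a learner be monotone whichever examples are left out, or even whichever are put in?

We show that it can. Suppose that up to $\sqrt n$ of the $n$ examples may be changed. (The theorems also cover $n^{1-1/q}$ changes, for every $q\ge2$.)
\begin{itemize}
\item Every learner can be wrapped, in polynomial time and with a polynomial increase in sample size, so that with probability $1-\delta$ no deletion lowers the true error at any $n$ (Theorem \ref{thm_bag}). Deleting just the last example gives ordinary monotonicity over an infinite horizon. Consistency is preserved without further assumptions.
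\item Every class of VC dimension $d$ has a learner for which, in addition, no insertion raises the true error. It reaches excess error $\gamma$ with $\widetilde O(d^5/(\delta\gamma)^2)$ examples (Theorem \ref{thm_vc}).
\item Any learner with the deletion guarantee needs $\Omega(1/(\delta\gamma)^2)$ examples (Theorem \ref{thm_lower}). Ordinary monotonicity costs only a logarithm in $1/\delta$ \citep{Mhammedi2021}, so the new guarantee is strictly stronger.
\end{itemize}
The comparisons between errors are exact, with no additive slack. The changes may be chosen with full knowledge of the data, the distribution and the random seed. To our knowledge, no earlier wrapper has the deletion or the insertion property.

Section \ref{sec_setting} defines the two properties. Section \ref{sec_alg} describes three algorithms, and Section \ref{sec_theory} proves their guarantees and the lower bound. Section \ref{sec_disc} discusses costs and open questions.

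\section{The Setting and Two Stronger Forms of Monotonicity}\label{sec_setting}

Let $z_1,z_2,\ldots$ be i.i.d.\ from an unknown distribution $P$ on a standard Borel space $\cZ$, and let $S_n$ consist of the first $n$ examples. A model $h$ has loss $\ell(h,z)\in[0,1]$, true error $\epsilon(h)=\E\,\ell(h,z)$, and empirical error $\hat\epsilon(h,S)$ on a data set $S$. In classification, $z=(x,y)$ and $\ell$ is the zero-one loss. As in \citep{Mhammedi2021}, a learner may return a mixture of models, whose loss is the weighted average of their losses. All maps are assumed measurable.

The base learner $A$ maps finite tuples of examples to models. If it is randomized, we fix its coins. Its expected learning curve is $\bar\epsilon_j=\E\,\epsilon(A(z_1,\ldots,z_j))$. We also fix a default model $h_0$ that does not depend on the data. The true and empirical \emph{advantage} of $h$ are
\[
a(h)=\epsilon(h_0)-\epsilon(h),\qquad \hat a_S(h)=\hat\epsilon(h_0,S)-\hat\epsilon(h,S).
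\]

A learner $M$ may use a random seed, which is the same for all data sets. A \emph{run} is an outcome of the seed and the whole sequence of examples. Fix a real number $q\ge2$.

\begin{definition}
A \emph{deletion neighbor} of $S_n$ is obtained by deleting at most $n^{1-1/q}$ of its examples. An \emph{insertion neighbor} is obtained by inserting at most $n^{1-1/q}$ arbitrary elements of $\cZ$. A run of $M$ is
\begin{itemize}
\item \emph{deletion monotone} if $\epsilon(M(S_n))\le\epsilon(M(S))$ for all $n\ge1$ and all deletion neighbors $S$ of $S_n$;
\item \emph{insertion monotone} if $\epsilon(M(S))\le\epsilon(M(S_n))$ for all $n\ge1$ and all insertion neighbors $S$ of $S_n$.
\end{itemize}
\end{definition}

Each property implies $\epsilon(M(S_{n+1}))\le\epsilon(M(S_n))$ for all $n\ge1$, and hence monotonicity in the sense of \citep{Viering2019} for any batch sizes. We count $S_n$ among its own neighbors. For every nonempty neighbor $S$ of $S_n$ and every model $h$,
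\begin{equation}\label{eq_edit}
|S|\le2n,\qquad |\hat\epsilon(h,S)-\hat\epsilon(h,S_n)|\le n^{-1/q}.
\end{equation}

Our algorithms treat data sets as multisets, and $\subseteq$ denotes multiset inclusion. Two of them have ideal hash functions in their seed, which assign independent random values to distinct arguments. For countable $\cZ$ such a function is a random table drawn before the data. For general $\cZ$ we use the usual random oracle convention: given the data sequence, the values at the countably many arguments formed from it are independent and have the stated law. Our guarantees hold whatever the values at other arguments are.

\section{Algorithms}\label{sec_alg}

A decision based on an empirical error can be reversed by a few examples when that error is near a threshold. Placing the threshold at random makes this unlikely. This device comes from replicable learning \citep{Impagliazzo2022}, and it suffices when the candidate models are fixed in advance, as in our first algorithm.

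Models trained by $A$ are harder, because deleting a training example changes the model itself. We cannot simply make the whole learner replicable: replicable PAC learning implies private PAC learning \citep{Bun2023}, which is impossible already for thresholds \citep{Alon2019}. Our other two algorithms therefore let the model change. Along with the model they compute an integer, the \emph{clock}, which falls when a deletion changes the model. They then mix the model with $h_0$ so that its advantage is close to a target set by the clock. Giving up some accuracy in order to release it later is an idea of \citet{Bousquet2022}. Here the amount given up also cancels the difference in quality between the old model and the new one.

\subsection{$\List$: Monotone List}

Let $\mathcal F$ be a countable class, and let $h_1,h_2,\ldots$ list each of its members infinitely often. The seed consists of independent thresholds $\theta_j$, uniform on $[0,1/j]$. Put $\sigma_j=\delta/(8j^3)$. By Hoeffding's inequality we can choose increasing integers $m_j\ge2(4/\sigma_j)^q$ such that, for every $P$,
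\begin{equation}\label{eq_list}
|\hat\epsilon(h_i,S_n)-\epsilon(h_i)|\le\sigma_j/4\quad\text{for all }0\le i\le j\text{ and all }n\ge m_j/2
\end{equation}
holds with probability at least $1-\delta/(4j^2)$.

On a data set $S$, start with $f=h_0$. For $j=1,2,\ldots$, as long as $m_j\le|S|$, replace $f$ by $h_j$ if $\hat\epsilon(f,S)-\hat\epsilon(h_j,S)>\theta_j$. Return $f$.

\subsection{The Common Part of the Two Wrappers}

The wrappers take as input $\delta\in(0,1)$ and positive integers $k_1\le k_2\le\cdots$ with $k_{t+1}\le2k_t$. In stage $t$ they train $A$ on at most $k_t$ examples and aim at accuracy $2^{-t}$. Put
\[
\lambda_t=\lceil C(t+\log_2(k_t/\delta))\rceil,\qquad \alpha_t=\delta/\lambda_t^2,\qquad \Delta_t=2^{-t-3}.
\]
The number of clock values is $D_t=8k_t\lambda_t^3/\Delta_t^2$ for $\Bag$ and $D_t=6k_t\lambda_t^2$ for $\Pool$. In both cases
\[
w_t=\frac{\Delta_t}{4D_t},\qquad \rho_t=\frac{\alpha_t\Delta_t}{16D_t^2},\qquad n_t=\big\lceil400\,k_t\lambda_t(4/\rho_t)^q\big\rceil .
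\]
Thus $\rho_t\le w_t\le\Delta_t/4$. We choose the constant $C$, depending only on $q$, so large that for all $t$
\begin{equation}\label{eq_const}
2n_{t+1}\le2^{\lambda_t},\qquad n_{t+1}\le\lambda_tn_t/200,\qquad 2^{-\lambda_t}\le\alpha_t,\qquad \sum_{s\ge1}6\alpha_s\le\delta .
\end{equation}
This is possible because $\log n_{t+1}=O(t+\log(k_t/\delta)+\log C)$ and $n_{t+1}/n_t=O(1)$, with constants that depend on $q$ but not on $C$.

A data set $S$ is in \emph{stage} $t$ if $n_t\le|S|<n_{t+1}$, and in stage $0$ if $|S|<n_1$. We drop the index $t$ from the parameters when the stage is clear. For each stage the seed contains a \emph{coarse grid} of spacing $\Delta$ and a \emph{fine grid} of spacing $w$ on the real line, with independent uniform shifts. We write $\lev(x)$ for the largest point of the coarse grid not above $x$.

Both wrappers follow Algorithm \ref{alg_main}. They differ in the function Select, which returns a model $h$, a \emph{level} $g$ on the coarse grid, and a clock $c\in\{1,\ldots,D\}$.

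\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{data set $S$, learner $A$, default model $h_0$, seed}
\lIf{$S$ is in stage $0$}{return $h_0$}
Take the parameters, grids and hash function of the stage of $S$\;
$(h,g,c)\leftarrow\text{Select}(S)$\;
$T\leftarrow g-6\Delta+4wc$ \tcp*[r]{target advantage}
$r\leftarrow$ the smallest point of the fine grid that is at least $\hat a_S(h)$\;
\lIf{$0<T\le r$}{return the mixture $\frac Tr\,h+(1-\frac Tr)\,h_0$}
\lElse{return $h_0$}
\caption{$\Bag$ and $\Pool$}\label{alg_main}
\end{algorithm}

\subsection{$\Bag$: Monotone Bagging}

The \emph{items} of $S$ are the pairs $(z,i)$ with $i$ between $1$ and the multiplicity of $z$ in $S$. Deleting an example removes exactly one item. Put $Q=\lfloor n_t/(16k\lambda)\rfloor$ and $B=8\lambda/\Delta^2$, so that
\begin{equation}\label{eq_Q}
D=Bk\lambda^2,\qquad Q\ge n_t/(32k\lambda)\ge200/\rho^2\ge B.
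\end{equation}
The hash function gives each item a uniform bucket in $\{1,\ldots,Q\}$ and an independent uniform key in $[0,1]$. Each bucket is sorted by key. For $1\le j\le k$, train $A$ on the first $j$ examples of each bucket, using $h_0$ instead if the bucket is too small. Let $F_j(S)$ be the uniform mixture of these $Q$ models, and $H_j(S)$ the uniform mixture of the first $B$ of them.

Select finds the smallest $j$ that maximizes $\lev(\hat a_S(F_j(S)))$. It returns $h=H_j(S)$, this maximum as $g$, and
\[
c=\min\{D,\ 1+\text{the number of items in the first $B$ buckets}\}.
\]
On $n$ examples the wrapper calls $A$ at most $Qk\le n$ times and evaluates the loss $O(n^2)$ times.

\subsection{$\Pool$: Monotone Pool}

The \emph{pool} $\cC_t(S)$ is the set of tuples of length $1,\ldots,k_t$ with entries in $S$, repetitions allowed. We write $a(\tau)$ for $a(A(\tau))$, and likewise $\hat a_S(\tau)$. The hash function gives each tuple a \emph{priority} $\pi(\tau)\in\{0,1,\ldots\}$ with $\Pr(\pi(\tau)\ge i)=2^{-i}$, as in the sketches of \citet{Flajolet1985}. Choosing an element by its hash value follows \citet{Broder1997}.

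The \emph{rank of $\tau$ on $S$} is the pair $(\lev(\hat a_S(\tau)),\pi(\tau))$. Throughout, pairs are compared lexicographically. Let $(g,p)$ be the largest rank in $\cC_t(S)$, and let $W$, the \emph{top set}, consist of the tuples that attain it. Let $\tau$ be the first element of $W$ in a fixed total order on tuples. Put $J=3\lambda$ and $L=2k\lambda$, so that $D=JL$. Select returns $h=A(\tau)$, the level $g$, and
\[
c=J\min\{p,L-1\}+\min\{|W|,J\}.
\]

\section{Theoretical Analysis}\label{sec_theory}

We start with the simple case of a fixed list. We then analyze the two wrappers, specialize to VC classes, and finish with the lower bound. We write $x_+=\max\{x,0\}$. Constants in $O(\cdot)$ may depend on $q$.

\begin{theorem}\label{thm_list}
For every $P$, a run of $M=\List$ is deletion and insertion monotone with probability at least $1-\delta$. Almost surely, $\limsup_n\epsilon(M(S_n))\le\inf_{h\in\mathcal F}\epsilon(h)$.
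\end{theorem}
\begin{proof}
Let $f_0=h_0,f_1,f_2,\ldots$ be the successive models of the procedure when it is given the true errors. Their errors do not increase. Since $f_{j-1}$ is independent of $\theta_j$, the difference $\epsilon(f_{j-1})-\epsilon(h_j)$ is within $\sigma_j$ of $\theta_j$ with probability at most $2j\sigma_j=\delta/(4j^2)$. So with probability at least $1-\delta$ this happens for no $j$, and \eqref{eq_list} holds for every $j$.

If a neighbor $S$ of $S_n$ has $|S|\ge m_j$, then $n\ge m_j/2$. By \eqref{eq_edit} and \eqref{eq_list}, it estimates the errors of $h_0,\ldots,h_j$ to within $\sigma_j/2$. By induction, step $j$ on $S$ produces $f_j$. Thus $M(S)=f_j$, where $j$ is the number of steps taken. This number is nondecreasing in $|S|$, which proves both forms of monotonicity.

In any run, a model returned after $j$ steps lies in $\{h_0,\ldots,h_j\}$ and has empirical error at most $\hat\epsilon(h_i,S_n)+1/i$ for each $1\le i\le j$. By the Borel--Cantelli lemma, \eqref{eq_list} almost surely holds for all large $j$. Hence $\limsup_n\epsilon(M(S_n))\le\epsilon(h_i)+1/i$ for every $i$, and each member of $\mathcal F$ occurs at arbitrarily large $i$.
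\end{proof}

For classification on Euclidean space with finitely many labels, take for $\mathcal F$ the classifiers defined by finitely many rational boxes. Theorem \ref{thm_list} then gives a universally consistent rule that returns ordinary, unmixed classifiers. It gives no rate and makes no use of $A$. For the wrappers we need two lemmas.

Call a data set $S$ in stage $t\ge1$ \emph{accurate} if $|\hat a_S(\tau)-a(\tau)|\le\rho_t$ for all $\tau\in\cC_t(S)$. The same bound then holds for all mixtures of $h_0$ and the models $A(\tau)$, and so for every model that either wrapper evaluates on $S$.

\begin{lemma}\label{lem_acc}
Fix $t\ge1$. With probability at least $1-\alpha_t$, every data set in stage $t$ that is a deletion neighbor of some $S_n$ is accurate.
\end{lemma}
\begin{proof}
If a neighbor of $S_n$ of either kind is in stage $t$, then
\begin{equation}\label{eq_range}
n_t/2\le n<2n_{t+1}\le2^\lambda,\qquad n^{-1/q}\le\rho/4,\qquad n\rho^2\ge3200k\lambda .
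\end{equation}
Indeed, $n\ge n_t/2$ by \eqref{eq_edit}, which gives the last two inequalities. The neighbor therefore has at least $n/2$ elements, so $n<2n_{t+1}$. By \eqref{eq_edit} it suffices to show that $|\hat a_{S_n}(\tau)-a(\tau)|\le\rho/2$ for all these $n$ and all $\tau\in\cC_t(S_n)$.

There are at most $(n+1)^k\le2^{k\lambda}$ tuples of indices. Fix one and condition on the examples at those indices. They contribute at most $2k\le n\rho/4$ in absolute value to $n(\hat a_{S_n}(\tau)-a(\tau))$. By Hoeffding's inequality, the other examples contribute more than $n\rho/4$ with probability at most $2e^{-n\rho^2/32}\le2e^{-100k\lambda}$. The union bound gives $2^{\lambda+k\lambda+1}e^{-100k\lambda}\le2^{-\lambda}\le\alpha$.
\end{proof}

The second lemma is deterministic. Let $V$ be a real function on data sets of positive stage that is nondecreasing under inclusion. Call $S$ \emph{regular} if it is accurate and its level satisfies $V(S)-\frac32\Delta\le g\le V(S)+\frac12\Delta$.

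\begin{lemma}\label{lem_cal}
Let $M$ follow Algorithm \ref{alg_main}. Let $S$ be regular and in stage $t$, with selection $(h,g,c)$, and suppose that $a(h)\ge g-\Delta$. Then
\begin{equation}\label{eq_perf}
a(M(S))\ge(V(S)-2^{-t})_+ .
\end{equation}
Moreover, $a(M(S'))\le a(M(S))$ for every $S'\subseteq S$ that satisfies one of the following:
\begin{enumerate}
\item[(a)] $S'$ is in stage $0$, or it is regular and in a stage before $t$;
\item[(b)] $S'$ is accurate and in stage $t$, and its level and clock satisfy $(g',c')<(g,c)$;
\item[(c)] $S'$ is accurate and in stage $t$, it has the same selection as $S$, and $a(h)$ is more than $\rho$ away from the fine grid.
\end{enumerate}
\end{lemma}
\begin{proof}
On any accurate data set $|r-a(h)|\le w+\rho\le2w$. If the mixture is returned, its advantage $(T/r)a(h)$ is therefore within $2w$ of $T$. Otherwise the advantage is zero. In both cases it is at most $(T+2w)_+$.

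We have $g-6\Delta+4w\le T\le g-5\Delta$. On $S$ this gives $a(h)\ge T+4\Delta$, and so $r\ge T$. Hence either $T\le0$ and $h_0$ is returned, or the mixture is returned and has positive advantage. It follows that
\[
a(M(S))\ge(T-2w)_+\ge(V(S)-8\Delta)_+,
\]
which is \eqref{eq_perf}.

Mark the quantities of $S'$ by primes. In case (a), stage $0$ gives advantage zero. In an earlier positive stage $\Delta'\ge2\Delta$, and regularity gives $T'+2w'\le V(S')-4\Delta'\le V(S)-8\Delta$.

In case (b), either $g'=g$ and $c'\le c-1$, or $g'\le g-\Delta$ and $T'\le g-6\Delta$. Both imply $T'+2w\le T-2w$.

In case (c), the two estimates of $a(h)$ lie in the same cell of the fine grid. So $r'=r$, and the outputs coincide.
\end{proof}

\begin{theorem}\label{thm_bag}
For every learner $A$ and every $P$, the following holds with probability at least $1-\delta$. The run of $M=\Bag$ is deletion monotone, and
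\[
\epsilon(M(S_n))\le\min_{1\le j\le k_t}\bar\epsilon_j+2^{-t}\qquad\text{for all }t\ge1\text{ and }n\ge n_t,
\]
where $n_t=O\big(k_t^{2q+1}(2^{5t}/\delta)^q\lambda_t^{8q+1}\big)$.

If $k_t\to\infty$, then $\limsup_n\epsilon(M(S_n))\le\inf_j\bar\epsilon_j$ almost surely. In particular, $M$ is consistent whenever $A$ is.
\end{theorem}
\begin{proof}
Put $\mu_j=\epsilon(h_0)-\bar\epsilon_j$, and let $V(S)=\max_{j\le k_t}\mu_j$ for $S$ in stage $t$. Fix $t$, and let $j^\circ$ be the smallest $j\le k$ that maximizes $\lev(\mu_j)$. Each arriving example creates a new item. So the buckets and keys of the successive items are i.i.d.\ and independent of the data. Each of the following five events fails with probability at most $\alpha$, where for (B3) and (B5) we count only failures that occur together with (B1) and (B2).

(B1) \emph{Every bucket of $S_{n_t}$ has at least $k$ items.} The expected size is at least $16k\lambda$, so Chernoff's bound gives a failure probability of at most $Qe^{-2k\lambda}\le2^{-\lambda}$.

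(B2) \emph{The first $B$ buckets of $S_{n_{t+1}}$ together have fewer than $D$ items.} By \eqref{eq_const} and \eqref{eq_Q} the expected number is $Bn_{t+1}/Q\le D/6$. Chernoff's bound gives a failure probability of at most $2^{-D}$.

(B3) \emph{For all $j\le k$ and $n_t\le n<2n_{t+1}$,}
\[
|a(F_j(S_n))-\mu_j|\le\lambda\rho,\qquad |a(H_j(S_n))-\mu_j|\le\Delta .
\]
Condition on buckets and keys for which (B1) holds. For fixed $j$ and $n$, the $Q$ models are trained on disjoint i.i.d.\ samples of size $j$. Their advantages are independent, lie in $[-1,1]$ and have mean $\mu_j$. By Hoeffding's inequality each of the two bounds fails with probability at most $2e^{-4\lambda}$. There are at most $2^{2\lambda}$ pairs $(j,n)$, so the total is at most $2^{-\lambda}$.

(B4) \emph{Each $\mu_j$, $j\le k$, is more than $D\rho$ away from the coarse grid.} The failure probability is at most $2kD\rho/\Delta\le\alpha$.

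(B5) \emph{For $n_t\le n<n_{t+1}$, the number $a(H_{j^\circ}(S_n))$ is more than $\rho$ away from the fine grid.} The model changes only when an item enters the first $B$ buckets. Under (B2) there are thus at most $D$ such numbers, and they are independent of the fine grid. The failure probability is at most $2D\rho/w\le\alpha$.

Assume these events and that of Lemma \ref{lem_acc}. Let $S$ be in stage $t$ and a deletion neighbor of some $S_n$, so that $n_t\le n<2n_{t+1}$. By \eqref{eq_range}, at most $n_{t+1}\rho/2$ buckets differ between $S$ and $S_n$. Hence
\[
|a(F_j(S))-a(F_j(S_n))|\le n_{t+1}\rho/Q\le k\lambda^2\rho/6 .
\]
With accuracy and (B3) this gives $|\hat a_S(F_j(S))-\mu_j|\le\rho+k\lambda^2\rho/6+\lambda\rho\le D\rho$. By (B4), Select chooses $j^\circ$ on $S$ and returns the level $g=\lev(\mu_{j^\circ})=\lev(V(S))$. So $S$ is regular. If $S_n$ is in stage $t$, then (B3) also gives $a(H_{j^\circ}(S_n))\ge g-\Delta$. Lemma \ref{lem_cal} therefore applies to $S_n$, and \eqref{eq_perf} is the error bound for stage $t$.

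By \eqref{eq_const}, the six events hold in all stages with probability at least $1-\delta$. The error bound of a later stage implies that of an earlier one. Now let $S$ be a deletion neighbor of $S_n$. If $S_n$ is in stage $0$, both outputs are $h_0$. If $S$ is in an earlier stage than $S_n$, use case (a) of Lemma \ref{lem_cal}. Otherwise the two sets have the same stage and the same level. If an item was removed from the first $B$ buckets, then $S$ has a smaller clock by (B2), and case (b) applies. If not, the selections are equal, and case (c) applies by (B5).

The error bound within stage $t$ used only the six events of that stage. By the Borel--Cantelli lemma it almost surely holds for all large $t$, which proves the claim about the limit. If $A$ is consistent for a class $\cH$, then $\inf_j\bar\epsilon_j\le\inf_{h\in\cH}\epsilon(h)$ because the loss is bounded.
\end{proof}

The second wrapper takes more time but needs fewer examples. It also meets a stronger benchmark, namely the best model that $A$ can build from any $k_t$ of the examples.

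\begin{theorem}\label{thm_pool}
For every learner $A$ and every $P$, the following holds with probability at least $1-\delta$. The run of $M=\Pool$ is deletion monotone, $\epsilon(M(S))\le\epsilon(M(S_n))$ for all $n$ and all accurate $S\supseteq S_n$, and
\[
\epsilon(M(S_n))\le\min_{\tau\in\cC_t(S_n)}\epsilon(A(\tau))+2^{-t}\qquad\text{for all }t\ge1\text{ and }n\ge n_t,
\]
where $n_t=O\big(k_t^{2q+1}(2^{t}/\delta)^q\lambda_t^{6q+1}\big)$.
\end{theorem}
\begin{proof}
Let $V(S)=\max_{\tau\in\cC_t(S)}a(\tau)$ for $S$ in stage $t$. This is nondecreasing under inclusion. On an accurate set we have $V(S)-\rho-\Delta\le g\le V(S)+\rho$ and $a(h)\ge g-\rho$. So every accurate set satisfies the assumptions of Lemma \ref{lem_cal}. On the events of Lemma \ref{lem_acc}, this yields the error bound and all comparisons between different stages. In stage $0$ the output is constant. It remains to compare sets within a stage $t\ge1$.

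\emph{Few tuples matter.} For $0\le n<n_{t+1}$ write $\cC_n=\cC_t(S_n)$. These sets grow with $n$, and $|\cC_n|\le n_{t+1}^k\le2^{k\lambda-1}$. Call $(\lev(a(\tau)),\pi(\tau))$ the \emph{true rank} of $\tau$. For $n\ge1$, let $W_n$ be the set of tuples of largest true rank in $\cC_n$, and let $\tau_n$ be its first element. Define
\[
K_n=\{\tau\in\cC_n:\ \text{no }\sigma\in\cC_n\text{ has both }a(\sigma)\ge a(\tau)\text{ and }\pi(\sigma)>\pi(\tau)\}.
\]
Then $W_n\subseteq K_n$. Given the data, sort $\cC_n$ by decreasing advantage and write the priorities as $\lfloor\log_2(1/U_i)\rfloor$, with independent $U_i$ uniform on $(0,1)$. For $i\ge2$, the $i$th tuple can belong to $K_n$ only if $U_i<2\min_{j<i}U_j$, which has probability at most $2/i$. Hence $\E|K_n|\le\sum_{i<2^{k\lambda}}2/i\le2k\lambda$.

We now use backwards analysis \citep{Seidel1993}. Since $K_n\cap\cC_{n-1}\subseteq K_{n-1}$, a tuple in $K_n\setminus K_{n-1}$ has an entry that occurs in $S_n$ only at position $n$. Condition on the multiset $S_n$, the priorities of $\cC_n$ and the grids. This determines $K_n$ and $\tau_n$ and leaves the order of the examples uniformly random. So a given tuple has such an entry with probability at most $k/n$. Likewise, for $n\ge2$, we can have $\tau_n\ne\tau_{n-1}$ only if $\tau_n$ has such an entry. Summing over $n<n_{t+1}\le2^\lambda$ gives
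\begin{equation}\label{eq_count}
\E\Big|\bigcup_nK_n\Big|\le2k^2\lambda^2,\qquad \E\,\big|\{\tau_n:1\le n<n_{t+1}\}\big|\le k\lambda .
\end{equation}

\emph{Four events.} In the following, $n$ ranges over $1\le n<n_{t+1}$. Each event fails with probability at most $\alpha$, where for (P4) we count only failures that occur together with (P3).

(P1) \emph{The advantage of every tuple in $\bigcup_nK_n$ is more than $\rho$ away from the coarse grid.} The sets $K_n$ are independent of this grid. By \eqref{eq_count} the failure probability is at most $4k^2\lambda^2\rho/\Delta\le\alpha$.

(P2) \emph{Every $a(\tau_n)$ is more than $\rho$ away from the fine grid.} The $\tau_n$ are independent of this grid, so the failure probability is at most $2k\lambda\rho/w\le\alpha$.

(P3) \emph{All priorities in $\bigcup_n\cC_n$ are at most $L-2$.} The failure probability is at most $2^{k\lambda-1}2^{1-L}\le2^{-\lambda}$.

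(P4) \emph{Every $W_n$ has fewer than $J$ elements.} Condition on the data and the coarse grid, and fix $n$ and $p<L$. Among the tuples of largest true level in $\cC_n$, reveal which have priority at least $p$. If there are at least $J$ of them, the probability that none has priority above $p$ is at most $2^{-J}$. A union bound over $n$ and $p$ gives $2^\lambda L2^{-3\lambda}\le2^{-\lambda}$.

By \eqref{eq_const}, these events and that of Lemma \ref{lem_acc} hold in all stages with probability at least $1-\delta$. Assume that they do.

\emph{Estimated ranks.} Let $S_n$ be in stage $t$, and let $(g,p)$ be the largest true rank in $\cC_n$. Let $S$ be any accurate set in stage $t$, and let $\tau\in\cC_n\cap\cC_t(S)$. We claim that the rank of $\tau$ on $S$ equals $(g,p)$ if $\tau\in W_n$, and is smaller otherwise.

If $\tau\in K_n$, its rank on $S$ is its true rank by (P1), and the claim follows. If $\tau\notin K_n$, then $\tau\notin W_n$. Choose $\sigma$ of largest priority among the tuples in $\cC_n$ with advantage at least $a(\tau)$. Then $\sigma\in K_n$ and $\pi(\sigma)>\pi(\tau)$. By (P1),
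\[
\lev(\hat a_S(\tau))\le\lev(a(\sigma)+\rho)=\lev(a(\sigma)).
\]
So the rank of $\tau$ on $S$ is strictly below the true rank of $\sigma$, which proves the claim. In particular, $S_n$ has top set $W_n$, model $A(\tau_n)$, level $g$ and, by (P3) and (P4), clock $c=Jp+|W_n|$.

\emph{Comparison.} Let $S\subseteq S_n$ be accurate and in stage $t$. If its pool contains all of $W_n$, the two selections are equal, and we use (P2) and case (c) of Lemma \ref{lem_cal}. If it contains a nonempty proper part of $W_n$, that part is its top set, so $S$ has the same level and a smaller clock. If it misses $W_n$, then $S$ has either a smaller level, or the same level, a smaller top priority, and a clock of at most $Jp<c$. In these situations case (b) applies.

Let $S\supseteq S_n$ be accurate and in stage $t$. By the claim, its largest rank is at least $(g,p)$. Suppose that it equals $(g,p)$. Then the top set of $S$ contains $W_n$. If it equals $W_n$, the selections agree. If it is larger, the clock is larger by (P4). Suppose instead that the largest rank exceeds $(g,p)$. Then $S$ has either a larger level, or the same level and, by (P3), a clock above $J(p+1)>c$. Cases (c) and (b) of Lemma \ref{lem_cal}, with $S_n$ as the smaller set, finish the proof.
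\end{proof}

For a VC class we can choose $A$ so that short tuples suffice and all insertion neighbors are accurate. The short tuples come from compression by majority vote, which is due to \citet{Freund1995}. We use its minimax form, as in \citet{Moran2016}.

\begin{theorem}\label{thm_vc}
Let $\cH$ be a class of binary classifiers of VC dimension $1\le d<\infty$, and let $\delta\in(0,1)$. There is a learner $M$, which depends on the data only as a multiset, such that for every $P$ the following holds with probability at least $1-\delta$. The run is both deletion and insertion monotone, and for all $\gamma\in(0,1)$ and all $n\ge n(\gamma)$,
\[
\epsilon(M(S_n))\le\inf_{h\in\cH}\epsilon(h)+\gamma,\qquad\text{where}\quad n(\gamma)=O\Big(\frac{d^{2q+1}}{(\delta\gamma)^q}\log^{8q+2}\frac{2d}{\delta\gamma}\Big).
\]
\end{theorem}
\begin{proof}
By \citep{Blumer1989} there is a universal positive integer $c_0$ with the following property. If a distribution is labeled by a member of $\cH$, then with probability at least $1/2$, every member of $\cH$ that fits $s=c_0d$ independent examples has error at most $1/3$.

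Fix $h_0\in\cH$. Let $A$ cut its input into blocks of length $s$, discard any remainder, apply a fixed empirical risk minimizer over $\cH$ to each block, and return the majority vote with a fixed rule for ties. If there is no full block, $A$ returns $h_0$. Let $M$ be $\Pool$ with $k_t=C'd\lceil t+\log_2(d/\delta)\rceil$. Since $\lambda_t=O(t+\log(d/\delta)+\log C')$, a large integer $C'$, depending only on $q$, ensures that $k_t\ge14s\lambda_t$ for all $t$.

\emph{Accuracy.} By Sauer's lemma, $h_0$ and the outputs of $A$ on arbitrary tuples of length at most $k$ label any $n$ points in at most $\sum_{0\le v\le k/s}(n+1)^{dv}\le(n+1)^{2k}$ ways. The Vapnik--Chervonenkis inequality \citep[Chapter 12]{Devroye1996} then states that one of these classifiers has $|\hat\epsilon(h,S_n)-\epsilon(h)|>u$ with probability at most $8(n+1)^{2k}e^{-nu^2/32}$. Take $u=\rho/4$ and sum over the $n$ in \eqref{eq_range}. The total is at most $2^{3+\lambda+2k\lambda}e^{-6k\lambda}\le\alpha$. Outside this event, \eqref{eq_edit} shows that all neighbors of either kind in stage $t$ are accurate. We use this in place of Lemma \ref{lem_acc}. The proof of Theorem \ref{thm_pool} then gives both forms of monotonicity.

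\emph{Error.} Choose $h^*\in\cH$ with error within $\rho_t$ of the infimum. By Hoeffding's inequality, $\hat a_{S_{n_t}}(h^*)\ge a(h^*)-\rho$ except with probability $e^{-n_t\rho^2/2}\le\alpha$. This is the sixth event of the stage, which \eqref{eq_const} allows.

Consider the $m$ examples of $S_{n_t}$ that $h^*$ classifies correctly, and suppose that $m\ge1$. For every distribution on them, some block of $s$ of them yields a classifier of error at most $1/3$. By the minimax theorem there is a distribution on such blocks under which each of the $m$ examples is misclassified with probability at most $1/3$. The vote of $v=\lceil18\ln(2m)\rceil\le14\lambda$ independent blocks errs on a given example with probability at most $e^{-v/18}\le1/(2m)$. So for some $\tau\in\cC_t(S_{n_t})$ the classifier $A(\tau)$ is correct on all $m$ examples, and $\hat a_{S_{n_t}}(\tau)\ge\hat a_{S_{n_t}}(h^*)$. If $m=0$, every tuple satisfies this inequality.

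Accuracy gives $a(\tau)\ge a(h^*)-2\rho$. By Theorem \ref{thm_pool}, the excess error is at most $2^{-t}+3\rho\le2^{1-t}$ for all $n\ge n_t$. Take $t=\lceil\log_2(2/\gamma)\rceil$.
\end{proof}

The factor $(\delta\gamma)^{-q}$ cannot be avoided. This remains true for learners that use the order of the data and make no promise about insertions.

\begin{theorem}\label{thm_lower}
Let $\cH$ contain two binary classifiers that differ at a point $x_0$, and let $0<\delta\le1/40$. Let $M$ be any learner whose run is deletion monotone with probability at least $1-\delta$ for every $P$. Then for every $n\ge1$ there is a distribution under which, with probability at least $1/4$,
\[
\epsilon(M(S_n))-\inf_{h\in\cH}\epsilon(h)\ge10^{-4}\min\Big\{1,\frac1{\delta\,n^{1/q}}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $P_p$ put all mass on $x_0$, with a positive label with probability $p$. Let $f(S)$ be the probability with which $M(S)$ predicts a positive label at $x_0$. For $p>1/2$ the excess error is $(2p-1)(1-f(S))$. After renaming the labels if necessary, $f(S_{2n})\le1/2$ has probability at least $1/2$ under $P_{1/2}$. This probability is continuous in $p$, so it is at least $0.45$ for some $p_0\in(1/2,1)$.

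Put $b=n^{1-1/q}$, $\varphi=n^{-1/q}/100$ and $R=\min\{\lfloor1/(10\delta)\rfloor-1,\ \lfloor n^{1/q}\rfloor\}$. Draw an infinite sequence $Z^0$ from $P_{p_0}$. Obtain $Z^{j+1}$ from $Z^j$ by erasing each negative example independently with probability $\varphi$. Then $Z^j$ is i.i.d.\ from $P_{p_j}$, where
\[
\frac{p_j}{1-p_j}=\frac{p_0}{1-p_0}(1-\varphi)^{-j}>e^{j\varphi}.
\]
Run $M$ on all these sequences with the same seed.

Let $N_j$ be the number of the first $2n$ examples of $Z^0$ that survive in $Z^j$. Each difference $N_j-N_{j+1}$ is dominated by a binomial variable with mean $2n\varphi=b/50$, so it exceeds $b$ with probability at most $(e/50)^b$. Since $R\le b$ and $b\ge1$, this happens for some $j<R$ with probability at most $b(e/50)^b<0.06$. Otherwise $N_j\ge2n-Rb\ge n$ for all $j\le R$, and the prefix $Z^{j+1}_{1:N_{j+1}}$ is a deletion neighbor of $Z^j_{1:N_j}$ for all $j<R$.

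The $R+1$ runs are all deletion monotone with probability at least $0.9$. So with probability at least $0.45-0.06-0.1>1/4$,
\[
f(Z^R_{1:n})\le f(Z^R_{1:N_R})\le f(Z^{R-1}_{1:N_{R-1}})\le\cdots\le f(Z^0_{1:2n})\le1/2 .
\]
The first inequality deletes the last example repeatedly. On this event the excess error under $P_{p_R}$ at sample size $n$ is at least $\frac12\tanh(R\varphi/2)\ge R\varphi/5$, where we used $R\varphi\le1/100$. Finally, $R\ge\min\{1/(20\delta),n^{1/q}/2\}$.
\end{proof}

\section{Discussion}\label{sec_disc}

\subsection{The Cost of the Stronger Guarantee}

For a fixed VC class and $\delta\le1/40$, Theorems \ref{thm_vc} and \ref{thm_lower} agree up to logarithmic factors. When $b=n^{1-1/q}$ examples may be changed, the optimal excess error is of order $\min\{1,b/(\delta n)\}$. Thus $\sqrt n$ changes are compatible with the usual exponent $1/2$ of agnostic learning, and no larger power of $n$ is. Once deletions are covered, covering insertions and ignoring the order cost at most logarithmic factors in $n$ and $1/\delta$.

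Theorem \ref{thm_lower} also shows that a sharper analysis of the wrapper of \citet{Mhammedi2021} could not give our guarantee. No method whose excess error on two classifiers is $\operatorname{polylog}(n/\delta)/\sqrt n$ can be deletion monotone with probability $1-\delta$ for all $\delta$. For a user who needs only ordinary monotonicity, the earlier wrappers remain more economical.

\subsection{General Remarks}

In a deletion monotone run, every example has nonnegative leave-one-out value at every sample size. This does not mean that every example is informative. The wrappers keep a small reserve of accuracy and spend it so that the larger data set never loses.

Several limits should be noted. The wrappers return mixtures and use ideal hash functions, although $\List$ needs neither. The running time of $\Pool$ grows like $n^{k_t}$. We did not optimize constants or logarithms, we ran no experiments, and we make no claim about the expected curve. We do not know the optimal dependence on $d$ in Theorem \ref{thm_vc}, or on $k_t$ in Theorems \ref{thm_bag} and \ref{thm_pool}. We also do not know whether every learner can be made insertion monotone at polynomial cost. The difficulty is that an inserted example may lead $A$ to a model that overfits the rest of the sample.

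\section{Conclusion}

High-probability monotonicity extends from the last example to any polynomially small fraction of the examples. It holds over an infinite horizon, for any base learner and any bounded loss, and it needs no record of earlier models. For VC classes it extends to arbitrary inserted examples as well, at a rate that is optimal in the sample size and the confidence up to logarithmic factors.

\begin{thebibliography}{99}

\bibitem[Duin(1995)]{Duin1995}
R.~P.~W. Duin. Small sample size generalization. In \emph{9th Scandinavian Conference on Image Analysis}, 1995.

\bibitem[Belkin et~al.(2019)]{Belkin2019}
M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116(32):15849--15854, 2019.

\bibitem[Loog et~al.(2019)]{Loog2019}
M.~Loog, T.~Viering, and A.~Mey. Minimizers of the empirical risk and risk monotonicity. In \emph{NeurIPS}, 2019.

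\bibitem[Ghorbani and Zou(2019)]{Ghorbani2019}
A.~Ghorbani and J.~Zou. Data Shapley: Equitable valuation of data for machine learning. In \emph{ICML}, 2019.

\bibitem[Biggio et~al.(2012)]{Biggio2012}
B.~Biggio, B.~Nelson, and P.~Laskov. Poisoning attacks against support vector machines. In \emph{ICML}, 2012.

\bibitem[Viering et~al.(2019)]{Viering2019}
T.~Viering, A.~Mey, and M.~Loog. Making learners (more) monotone. arXiv:1911.11030, 2019.

\bibitem[Mhammedi(2021)]{Mhammedi2021}
Z.~Mhammedi. Risk-monotonicity in statistical learning. In \emph{NeurIPS}, 2021. arXiv:2011.14126.

\bibitem[Pestov(2022)]{Pestov2022}
V.~Pestov. A universally consistent learning rule with a universally monotone error. \emph{JMLR}, 23(157):1--27, 2022.

\bibitem[Bousquet et~al.(2022)]{Bousquet2022}
O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and U.~Stemmer. Monotone learning. In \emph{COLT}, pages 842--866, 2022.

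\bibitem[Impagliazzo et~al.(2022)]{Impagliazzo2022}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Bun et~al.(2023)]{Bun2023}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[Alon et~al.(2019)]{Alon2019}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Flajolet and Martin(1985)]{Flajolet1985}
P.~Flajolet and G.~N. Martin. Probabilistic counting algorithms for data base applications. \emph{Journal of Computer and System Sciences}, 31(2):182--209, 1985.

\bibitem[Broder(1997)]{Broder1997}
A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

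\bibitem[Seidel(1993)]{Seidel1993}
R.~Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.

\bibitem[Freund(1995)]{Freund1995}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121(2):256--285, 1995.

\bibitem[Moran and Yehudayoff(2016)]{Moran2016}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Blumer et~al.(1989)]{Blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[Devroye et~al.(1996)]{Devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\end{thebibliography}

\end{document}
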